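\documentclass[10pt,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}

\begin{document}

\title{Fast $(2+\epsilon)$-approximate $\ell$-center clustering
without the Johnson--Lindenstrauss lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We consider $\ell$-center clustering and minimum-diameter
$\ell$-clustering of $n$ points in a $d$-dimensional Euclidean or Hamming
space. Kowaluk, Lingas and Persson deduced from the
Johnson--Lindenstrauss lemma that both problems can be approximated within
$2+\epsilon$, with high probability, in time
$O(n\log n\,(d+\ell)/\epsilon^2)$. We give a short, self-contained proof
that needs no low-distortion embedding. First, we estimate distances by
medians of standard sparse sketches, whose analysis takes a single
second-moment calculation. Next, we treat both problems in both spaces by
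one pigeonhole argument. The same proof lowers the time bound to
$O(n\log n\,(d+\ell/\epsilon^2))$.

\keywords{Euclidean space, Hamming space, clustering, sketching,
approximation algorithm, time complexity}
\end{abstract}

\section{Introduction}

Two basic ways of judging a clustering are by its largest radius and by
its largest diameter. In $\ell$-center clustering, $n$ given points of a
metric space are to be covered by $\ell$ balls of the smallest possible
common radius. In minimum-diameter $\ell$-clustering, they are to be split
into $\ell$ groups so that the widest group is as narrow as possible.
Gonzalez' farthest-first traversal approximates both problems within
$2$~\cite{Gon85}, and in general metric spaces a smaller constant ratio is
NP-hard to achieve~\cite{Gon85,HN79}. The traversal evaluates $O(n\ell)$
distances, which costs $O(nd\ell)$ time in dimension $d$. Faster methods
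are known when the dimension is small~\cite{FG88,HM06} or a larger ratio
is acceptable~\cite{EHS20,FJL25}.

Kowaluk, Lingas and Persson obtained the ratio $2+\epsilon$ for both
problems in randomized time $O(n\log n\,(d+\ell)/\epsilon^2)$, with the
centers taken from the input. This is Theorem~1 of~\cite{KLP25} for
Euclidean spaces and Theorem~2 of~\cite{KLP25} for Hamming spaces (for the
latter, see also~\cite{KLP25a}). They run the traversal after a random
projection of the Johnson--Lindenstrauss (JL) type~\cite{JL84}, in the
version due to Achlioptas~\cite{Ach03}.

\subsection{Our contributions}

We prove both theorems from first principles, with one algorithm and one
analysis. The only result that we import is linear-time selection of a
median, and it enters only the time bound. That bound also improves: the
term containing $d$ loses the factor $1/\epsilon^2$.
See Table~\ref{tab}.

The ingredients are known, and they are credited below. Our contribution
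is to combine them so that the JL lemma, the one hard step of the earlier
proof, is no longer needed. We are not aware of a previous proof of the
theorems along these lines.

\subsection{Techniques}

The shortest route to the theorems that we know from the literature is the
JL lemma followed by Gonzalez' argument for approximate distances, as in
the proof of \cite[Theorem~2]{KLP25}. Nearly all of its work lies in the
JL lemma, which rests on exponentially small bounds for both tails of a
random sum of squares. Achlioptas obtains them with the help of a
comparison of all even moments with Gaussian ones~\cite{Ach03}. Other
elementary proofs, such as \cite{DG03,Mat08}, bound the moment generating
function of a squared Gaussian or subgaussian variable and then tune a
Chernoff parameter for each tail.

This work buys an embedding, for which the traversal has no use. It only
compares distance estimates, and these need not even obey the triangle
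inequality. We may therefore take a median of crude estimates, each of
which is accurate with probability at least $7/8$. One second moment and a
count of subsets then replace the tail analysis. Moreover, since we never
leave the input set, we do not transfer optimal solutions between spaces,
invert a projection, or handle points with equal images, as is done for
\cite[Theorem~1]{KLP25}.

Estimating a squared norm by random signs, a variance bound and a median
is due to Alon, Matias and Szegedy~\cite{AMS99}; amplification by medians
is older, see~\cite{JVV86}. Our sparse matrices are the CountSketch of
Charikar, Chen and Farach-Colton~\cite{CCF04}, applied to norms by Thorup
and Zhang~\cite{TZ12}. Lemma~\ref{lem:est} is the estimate from these
works, proved here in full. Kane and Nelson~\cite{KN14} discuss the
difference between such estimators and embeddings.
Lemma~\ref{lem:greedy} is a compact form of Gonzalez' pigeonhole
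argument~\cite{Gon85}, whose tolerance to errors has been used in, e.g.,
\cite{AGS21,EHS20,KLP25,PBJ}.

\subsection{Paper organization}

Section~2 fixes the notation. Section~3 constructs the distance estimates,
and Section~4 uses them to prove the theorem. Section~5 notes a trade-off
and the limits of the method.

\begin{table}[t]
\centering
\begin{tabular}{||c|c|c|c||}\hline\hline
approx. & time complexity & probabilistic tool & reference\\ \hline\hline
$2$ & $O(nd\ell)$ & none & \cite{Gon85}\\ \hline
$2+\epsilon$ & $O(n\log n\,(d+\ell)/\epsilon^2)$ & JL lemma
  & \cite{KLP25}\\ \hline
$2+\epsilon$ & $O(n\log n\,(d+\ell/\epsilon^2))$ & second moment, median
  & this paper\\ \hline\hline
\end{tabular}
\medskip
\caption{Each row covers both clustering problems in Euclidean and Hamming
spaces. The ratios in the last two rows hold with high probability.}
\label{tab}
\end{table}

\section{Preliminaries}

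We write $[r]=\{1,\dots,r\}$, $\|x\|$ for the Euclidean norm,
$\langle x,y\rangle$ for the inner product, and $e_1,\dots,e_k$ for the
standard basis of $\mathbb{R}^k$.

Throughout, $P$ is a set of $n\ge 2$ points in a space $(M,\rho)$ of one
of two kinds:
\begin{itemize}
\item Euclidean: $M=\mathbb{R}^d$ and $\rho(u,v)=\|u-v\|$;
\item Hamming: $M=\{0,1\}^d$ and $\rho(u,v)=\|u-v\|^2$, which counts the
positions where $u$ and $v$ disagree.
\end{itemize}
In either case $\rho$ is a metric.

Fix any constant $\beta\ge 1$. {\em With high probability} (w.h.p.) means
with probability at least $1-n^{-\beta}$. The constants in $O(\cdot)$
depend only on $\beta$. Arithmetic operations, comparisons and draws of a
random index have unit cost; the proof of Lemma~\ref{lem:time} also
accounts for single coin tosses.

\begin{fact}[Blum et al.~\cite{BFPRT73}]\label{fact:median}
The median of $t$ numbers can be found deterministically in $O(t)$ time.
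\end{fact}

\section{Approximate distances in high dimensional spaces}

A sketch of a point is formed by adding each of its coordinates, with a
random sign, to a random one of $k$ counters. The same random choices are
used for all points.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{%
{\bf procedure} $SKETCH(P,\delta)$\par
{\em Input}: The point set $P$ and a real $\delta\in(0,1)$.\par
{\em Output}: $2m-1$ vectors in $\mathbb{R}^k$ for each point of $P$.
\begin{enumerate}
\item Let $k$ be the least power of two with $k\ge 16/\delta^2$, and let
$m=\lceil(\beta+2)\log_2 n\rceil$.
\item Draw $k\times d$ matrices $R_1,\dots,R_{2m-1}$, choosing all their
columns independently and uniformly from $\{\pm e_1,\dots,\pm e_k\}$.
\item Return $R_sp$ for all $s\in[2m-1]$ and $p\in P$.
\end{enumerate}}}

\bigskip
For $u,v\in P$, define
\[
W(u,v)=\operatorname*{median}_{s\in[2m-1]}\ \|R_su-R_sv\|^2 .
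\]

\begin{lemma}\label{lem:est}
W.h.p., all $u,v\in P$ satisfy
\begin{equation}\label{eq:est}
(1-\delta)\|u-v\|^2\le W(u,v)\le(1+\delta)\|u-v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $u=v$ all three terms vanish, so fix $u\ne v$ and put $x=u-v$. Let $R$
be one of the matrices. Its columns $y_1,\dots,y_d$ are unit vectors,
hence
\[
Z:=\|Rx\|^2-\|x\|^2=2\sum_{a<b}x_ax_b\langle y_a,y_b\rangle .
\]
The product of two different terms of this sum has mean zero: some column
occurs in just one of them, and negating that column negates the product
but preserves the distribution. Also, $\langle y_a,y_b\rangle^2$ equals
$1$ with probability $1/k$ and $0$ otherwise. Thus
\[
\mathbb{E}Z^2=\frac4k\sum_{a<b}x_a^2x_b^2\le\frac2k\|x\|^4
\le\frac{\delta^2}{8}\|x\|^4 .
\]
Call $R$ {\em bad} if $|Z|>\delta\|x\|^2$. By Markov's inequality for
$Z^2$, this has probability at most $1/8$.

If the median violates (\ref{eq:est}), then some $m$ of the $2m-1$
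matrices are bad. By independence, this has probability at most
\[
\binom{2m-1}{m}8^{-m}\le 4^m8^{-m}=2^{-m}\le n^{-\beta-2}.
\]
Summing over the fewer than $n^2$ pairs proves the lemma.\qed
\end{proof}

\section{Fast $(2+\epsilon)$-approximation for both clustering problems}

Let $1\le\ell<n$. The optimal values of $\ell$-center clustering and
minimum-diameter $\ell$-clustering are, respectively,
\[
r^*=\min_{t_1,\dots,t_\ell\in M}\ \max_{p\in P}\ \min_{i\in[\ell]}
\rho(p,t_i),
\qquad
D^*=\min_{P_1,\dots,P_\ell}\ \max_{i\in[\ell],\ u,v\in P_i}\rho(u,v),
\]
where $P_1,\dots,P_\ell$ ranges over the partitions of $P$. Allowing empty
parts does not change $D^*$, since splitting a part increases no diameter.
If we group the points by their nearest optimal center, the triangle
inequality gives
\begin{equation}\label{eq:opt}
D^*\le 2r^*.
\end{equation}

The following procedure is Gonzalez' traversal, guided by $W$.

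\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{%
{\bf procedure} $MEDCENTER(\ell,P,\epsilon)$\par
{\em Input}: The point set $P$, a positive integer $\ell<n$, and a real
$\epsilon\in(0,\frac12)$.\par
{\em Output}: $\ell$ centers in $P$ and a partition of $P$ into $\ell$
clusters.
\begin{enumerate}
\item Run $SKETCH(P,\delta)$ with $\delta=\epsilon/5$.
\item Take any $c_1\in P$. For $j=2,\dots,\ell$, let $c_j$ be a point
$p\in P\setminus\{c_1,\dots,c_{j-1}\}$ with the largest value of
$\min_{h<j}W(p,c_h)$.
\item Put $c(c_j)=c_j$ for $j\in[\ell]$. For every other $p\in P$, let
$c(p)$ be a center $c_j$ with the smallest value of $W(p,c_j)$.
\item Return the centers $c_j$ and the clusters $\{p\in P: c(p)=c_j\}$,
for $j\in[\ell]$.
\end{enumerate}}}

\bigskip
\begin{lemma}\label{lem:greedy}
If (\ref{eq:est}) holds for all $u,v\in P$, then
$\rho(p,c(p))\le(1+\epsilon/2)D^*$ for all $p\in P$.
\end{lemma}

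\begin{proof}
The claim is trivial for a center, so let $p$ be another point and put
$c_{\ell+1}=p$. Two of the points $c_1,\dots,c_{\ell+1}$, say $c_i$ and
$c_j$ with $i<j$, share a part of an optimal partition. Hence
$\rho(c_j,c_i)\le D^*$. Now
\[
W(p,c(p))\le\min_{h<j}W(p,c_h)\le\min_{h<j}W(c_j,c_h)\le W(c_j,c_i).
\]
The first inequality comes from Step~3. The second is an equality if
$j=\ell+1$; otherwise it holds because $p$ was a candidate when $c_j$ was
chosen in Step~2. Applying (\ref{eq:est}) at both ends, we get
\[
\|p-c(p)\|^2\le\lambda\|c_j-c_i\|^2,
\qquad\text{where }
\lambda=\frac{1+\delta}{1-\delta}=1+\frac{2\epsilon}{5-\epsilon}
\le1+\frac\epsilon2 .
\]
So $\rho(p,c(p))$ is at most $\lambda D^*$ in the Hamming case and at most
$\sqrt\lambda\,D^*\le\lambda D^*$ in the Euclidean case.\qed
\end{proof}

\begin{lemma}\label{lem:time}
The running time of $MEDCENTER(\ell,P,\epsilon)$ is always
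$O(n\log n\,(d+\ell/\epsilon^2))$.
\end{lemma}

\begin{proof}
Store each column as an index and a sign. Then one product $R_sp$ costs
$O(d+k)$, and Step~1 costs $O(nm(d+k))$. In Steps~2 and~3, keep for each
non-center its smallest $W$-value to the centers chosen so far, together
with a center attaining it. Each new center then needs one scan of $P$ and
at most $n$ evaluations of $W$, at $O(mk)$ apiece by
Fact~\ref{fact:median}. The total is $O(nm(d+\ell k))$, with $m=O(\log n)$
and $k=O(1/\epsilon^2)$.

A column is determined by $\log_2(2k)$ fair coin tosses. Charging for each
toss separately would add $O(d\log n\log(1/\epsilon))$, which is still
within the bound of~\cite{KLP25}.\qed
\end{proof}

\begin{theorem}\label{theo:main}
Given $n$ points in the Euclidean space $\mathbb{R}^d$ or the Hamming
space $\{0,1\}^d$, a positive integer $\ell<n$ and
$\epsilon\in(0,\frac12)$, the procedure $MEDCENTER$ selects $\ell$ of the
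points as centers and partitions the points into $\ell$ clusters in time
\[
O(n\log n\,(d+\ell/\epsilon^2))\subseteq O(n\log n\,(d+\ell)/\epsilon^2).
\]
W.h.p., every point is within distance $(2+\epsilon)r^*$ of its center,
and every cluster has diameter at most $(2+\epsilon)D^*$.
\end{theorem}

\begin{proof}
The time bound is Lemma~\ref{lem:time}. By Lemmata~\ref{lem:est}
and~\ref{lem:greedy}, w.h.p.\ every point is within $(1+\epsilon/2)D^*$ of
its center. By (\ref{eq:opt}), this is at most $(2+\epsilon)r^*$. By the
triangle inequality, two points with the same center are at most
$(2+\epsilon)D^*$ apart.\qed
\end{proof}

Although the returned centers are input points, $r^*$ is the optimum over
arbitrary centers. Indeed, (\ref{eq:opt}) holds for centers in any metric
space containing $P$. Thus Theorem~\ref{theo:main} gives all the
guarantees of Theorems~1 and~2 in~\cite{KLP25}.

\section{Final remarks}

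The number of sketches can be traded against their length. For $B\ge2$,
take the least power of two $k\ge 8B/\delta^2$ and
$m=\lceil(\beta+2)\log_Bn\rceil$. In the proof of Lemma~\ref{lem:est}, a
matrix is now bad with probability at most $1/(4B)$, so a median fails
with probability at most $B^{-m}\le n^{-\beta-2}$. With $B=2n^\gamma$ for
a fixed $\gamma>0$, the number $m$ is bounded by a constant depending on
$\beta$ and $\gamma$, and the time becomes
$O(nd+n^{1+\gamma}\ell/\epsilon^2)$. This is linear in the input size
whenever $d\ge n^\gamma\ell/\epsilon^2$.

The paper~\cite{KLP25} has two further results that we do not reprove. One
speeds up an arbitrary Euclidean $\ell$-center algorithm that takes its
centers from the input. Such an algorithm expects coordinates, which a
median estimator does not supply, so an embedding remains the natural tool
there. The other concerns clustering with outliers and uses a different
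greedy method.

\end{document}
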